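\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\osc}{\mathrm{osc}}
\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\begin{document}

\title[Time-complexity of annealed sequential Monte Carlo]{Time-complexity of annealed sequential Monte Carlo: a short proof without spectral estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
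Han, Iyer and Slep\v{c}ev proved that annealed sequential Monte Carlo with Langevin moves samples a double-well Gibbs measure on the torus at a cost that grows roughly like the fourth power of the inverse temperature.
We give a short, self-contained proof of their theorem that uses no eigenvalue, eigenfunction or metastability estimates.
The importance weights can amplify errors only where the energy is at most a constant times the temperature, and there one unit of diffusion time smooths enough to stop the growth.
The argument also gives a stronger statement.
It applies to every $C^2$ energy with nondegenerate global minima, the running time per level does not depend on the final temperature, and logarithmically many levels suffice.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

We give an elementary proof of the convergence theorem of Han, Iyer and Slep\v{c}ev~\cite{HIS25} for Annealed Sequential Monte Carlo (ASMC).
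Section~\ref{s:informal} describes the result and the idea of the proof, and Section~\ref{s:lit} explains what is taken from earlier work.
Precise statements are in Section~\ref{s:results}, and the two sections after it contain the complete proof.

\subsection{Informal statement of main results}\label{s:informal}

Let $U$ be an energy function on the torus $\T^d=\R^d/\Z^d$.
The Gibbs measure at temperature $\epsilon>0$ has density
\begin{equation}\label{e:gibbs}
  \pi_\epsilon(x)=\frac{e^{-U(x)/\epsilon}}{Z_\epsilon},
  \qquad\text{where}\quad
  Z_\epsilon=\int_{\T^d}e^{-U(y)/\epsilon}\,dy ,
\end{equation}
and it is invariant for the Langevin diffusion
\begin{equation}\label{e:langevin}
  dY_{\epsilon,t}=-\nabla U(Y_{\epsilon,t})\,dt+\sqrt{2\epsilon}\,dW_t .
\end{equation}
If $U$ has several wells, this diffusion needs a time exponential in $1/\epsilon$ to equilibrate.
ASMC avoids the wait by cooling a population of $N$ particles through temperatures $\eta_1>\dots>\eta_M=\eta$.
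At each level the particles follow~\eqref{e:langevin} for time $T$, and between levels they are resampled with weights proportional to $r_k=\pi_{\eta_{k+1}}/\pi_{\eta_k}$.

The main theorem of~\cite{HIS25} concerns double-well energies whose wells have comparable mass, with $M\approx1/\eta$ linearly spaced inverse temperatures.
It gives a root mean square error of $\delta$ when $N\approx M^2/\delta^2$ and $T$ is a power of $M$ larger than one, plus a term of order $\log(1/\delta)$.
We obtain it as a special case of the following result.

\begin{theorem}[Informal version of Theorem~\ref{t:main}]\label{t:intro}
Fix an energy $U\in C^2(\T^d)$ with nondegenerate global minima, an initial temperature $\eta_1$, and an upper bound on the ratios $\eta_k/\eta_{k+1}$.
Then ASMC computes $\int h\pi_\eta\,dx$ with root mean square error at most $\delta(\sup h-\inf h)$ as soon as
\[
  N\gtrsim \frac{M}{\delta^2}
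  \qquad\text{and}\qquad
  T\gtrsim 1+\log\frac1\delta .
\]
The implied constants do not depend on $\eta$, $M$ or $\delta\in(0,1]$.
\end{theorem}

Here is the idea.
If the particles were distributed exactly according to $\pi_{\eta_k}$, then reweighting and diffusing would produce exactly $\pi_{\eta_{k+1}}$, however short $T$ is.
So we only need to show that the sampling noise created at one level is not amplified by the later ones.
The amplification is measured by a function $g_k(x)$, which can be thought of as the expected number of final descendants of a particle located at $x$ at level $k$.
It has mean one under $\pi_{\eta_k}$, and satisfies
\[
  g_k=r_k\,P_{k+1}g_{k+1},
\]
where $P_{k+1}$ is the Langevin transition operator.
Normalize $\min U=0$.
Where $U$ exceeds a fixed multiple of $\eta_k$ we have $r_k\le1$, and so $g_k\le\sup g_{k+1}$.
The remaining points lie within $O(\sqrt{\eta_k})$ of a global minimum.
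This is the distance over which the noise spreads in unit time, and consequently $P_{k+1}g_{k+1}$ is controlled there by the $L^2(\pi_{\eta_{k+1}})$ norm of $g_{k+1}$.
Since $g_{k+1}$ has mean one, that norm is at most $(\sup g_{k+1})^{1/2}$.
Hence
\begin{equation}\label{e:idea}
  \sup g_k\le\max\bigl\{\sup g_{k+1},\;C(\sup g_{k+1})^{1/2}\bigr\},
\end{equation}
and $g_k$ never exceeds $C^2$, regardless of the number of levels.
We never need to know which well a particle is in, or whether it has equilibrated there.

\subsection{Literature review}\label{s:lit}

We discuss only the work closest to ours.
Sequential Monte Carlo (SMC) samplers in general are described in~\cite{DDJ06}, and a broad survey of multimodal sampling can be found in~\cite[Section~1.2]{HIS25}.

\subsubsection{Annealing with Langevin dynamics}
The proof in~\cite{HIS25} follows the Monte Carlo error of the second eigenfunction of the generator from level to level.
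It imports low temperature estimates on eigenvalues and eigenspaces from~\cite{Kol00,MS14}.
It then proves that the eigenfunction is uniformly bounded, compares eigenfunctions at different temperatures, and shows that the masses of the wells have bounded variation.
Han~\cite{Han25} extends the result to $\R^d$.
Agarwal, Iyer, Jameson, Son and Wimmer~\cite{AIJ26} study annealed importance sampling, where there is no resampling, and obtain a cost of order $\eta^{-2}$ on the torus.
Son~\cite{Son26} carries that result over to $\R^d$.
All of these proofs go through the low-lying spectrum and assume that every well has non-negligible mass.
Our proof uses none of these ingredients.
The only outside facts we need are the invariance of $\pi_\epsilon$, It\^o's formula and Girsanov's theorem.

\subsubsection{Error bounds from the stability of propagators}
It is well known that the error of SMC is governed by the Feynman--Kac propagators, of which $g_k$ above is an instance.
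The underlying martingale appears in Del Moral and Miclo~\cite{DM00}, and non-asymptotic bounds in terms of propagator norms were proved by Eberle and Marinelli~\cite{EM13} and Schweizer~\cite{Sch12a}.
Our Lemma~\ref{l:particles} is a version of~\cite[Lemma~2.2 and Theorem~3.2]{Sch12a} that allows an initial bias.
We include its short proof and claim no novelty for it.

The difficulty lies in bounding the propagators.
Schweizer~\cite{Sch12a} does this by combining conservation of mass with a one-step estimate, as we do, but he derives the one-step estimate from a global spectral gap.
The multimodal results in~\cite{Sch12b,PJT19,MS24,LSG24} rely on mixing within modes.
Our splitting of the state space is close in spirit to the Lyapunov conditions used for Feynman--Kac semigroups in~\cite{Whi12,FRS21}.
The formula behind Lemma~\ref{l:smoothing} is the classical ground state transformation (see for instance~\cite{BGL14}), and Lemma~\ref{l:first} is Doeblin's argument.
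What appears to be new is~\eqref{e:idea}, which bounds the propagators uniformly in the temperature without any mixing estimate.

\subsection*{Plan of the paper}
Section~\ref{s:results} states the algorithm and Theorem~\ref{t:main}, and deduces the theorem of~\cite{HIS25} from it (Corollary~\ref{c:HIS}).
In Section~\ref{s:proof} we state four lemmas, prove the propagator bound (Proposition~\ref{p:stability}), and prove Theorem~\ref{t:main}.
The lemmas are proved in Section~\ref{s:lemmas}.

\section{Main results}\label{s:results}

\subsection{The ASMC algorithm}\label{s:algorithm}

We study Algorithm~1 of~\cite{HIS25}, with the moves given by~\eqref{e:langevin}.
Its inputs are temperatures $\eta_1>\dots>\eta_M=\eta>0$, a running time $T$, and arbitrary points $y_1^1,\dots,y_1^N\in\T^d$.
For $k=1,\dots,M$ it performs two steps.
\begin{enumerate}
  \item \emph{Langevin step.}
  For each $i$, run~\eqref{e:langevin} with $\epsilon=\eta_k$ from $y_k^i$ for time $T$, using a fresh independent Brownian motion. Call the endpoint $x_k^i$.
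  \item \emph{Resampling step.}
  If $k<M$, draw $y_{k+1}^1,\dots,y_{k+1}^N$ independently from
  \begin{equation}\label{e:resample}
    \frac{\sum_{j=1}^N r_k(x_k^j)\,\delta_{x_k^j}}{\sum_{j=1}^N r_k(x_k^j)},
    \qquad\text{where}\quad
    r_k=\frac{\pi_{\eta_{k+1}}}{\pi_{\eta_k}} .
  \end{equation}
\end{enumerate}
The output is $x^i=x_M^i$, for $1\le i\le N$.
The constants $Z_\epsilon$ cancel in~\eqref{e:resample}, so the algorithm does not need them.

\subsection{ASMC for an energy with nondegenerate global minima}

We make one assumption on the energy.

\begin{assumption}\label{a:U}
The function $U$ belongs to $C^2(\T^d)$, and its Hessian is positive definite at every global minimizer.
\end{assumption}

Test functions are always bounded and measurable, and $\norm{h}_\osc=\sup h-\inf h$.

\begin{theorem}\label{t:main}
Let $U$ satisfy Assumption~\ref{a:U}, and let $\eta_1>0$ and $\rho>1$.
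There exist constants $C_N$ and $C_T$, depending only on $U/\eta_1$ and $\rho$, with the following property.
Suppose $\delta\in(0,1]$, the schedule satisfies $\eta_k\le\rho\,\eta_{k+1}$ for $1\le k<M$, and
\begin{equation}\label{e:NT}
  N\ge\frac{C_NM}{\delta^2},
  \qquad
  \eta_1T\ge C_T\Bigl(1+\log\frac1\delta\Bigr).
\end{equation}
Then, for all initial points and every nonconstant test function $h$, the output of ASMC satisfies
\begin{equation}\label{e:error}
  \norm[\Big]{\frac1N\sum_{i=1}^Nh(x^i)-\int_{\T^d}h\,\pi_\eta\,dx}_{L^2(\Prob)}
  <\delta\,\norm{h}_\osc .
\end{equation}
(For constant $h$ both sides vanish.)
\end{theorem}

The main theorem of~\cite{HIS25} is Theorem~2.7 of that paper (Theorem~2.8 in the first arXiv version).
It assumes that $U$ is $C^6$ with nondegenerate critical points, which already implies Assumption~\ref{a:U}.
It further assumes that $U$ has exactly two local minima, that they communicate through a unique saddle, and that the masses of their basins are bounded below on a range of temperatures containing $[\eta,\eta_1]$.
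Its statement involves the ratio $\hat\gamma_r\ge1$ of the saddle height to the energy barrier.
That theorem and its multi-well version~\cite[Section~10]{HIS25} are both contained in the next corollary.

\begin{corollary}[The theorem of Han, Iyer and Slep\v{c}ev]\label{c:HIS}
Let $U$ satisfy Assumption~\ref{a:U}, and let $\eta_1,\nu>0$.
There exist constants $C_N'$ and $C_T'$, depending only on $U$, $\eta_1$ and $\nu$, with the following property.
Let $\alpha,\delta>0$, $\hat\gamma_r\ge1$ and $\eta\in(0,\eta_1)$.
Suppose
\begin{equation}\label{e:HIS}
  M\ge\Bigl\lceil\frac1{\nu\eta}\Bigr\rceil,
  \quad
  T\ge C_T'\Bigl(M^{(1+\alpha)\hat\gamma_r}+\log\frac1\delta+\frac1\eta\Bigr),
  \quad
  N\ge\frac{C_N'M^2}{\delta^2},
\end{equation}
and that $1/\eta_1,\dots,1/\eta_M=1/\eta$ are linearly spaced.
Then~\eqref{e:error} holds for all initial points and every nonconstant test function $h$.
\end{corollary}

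\begin{proof}
The left side of~\eqref{e:error} never exceeds $\norm{h}_\osc$, so we may assume $\delta\le1$.
Since $\eta<\eta_1$ we have $M\ge2$, and therefore
\[
  \frac{\eta_k}{\eta_{k+1}}
  =1+\frac{\eta_k}{M-1}\Bigl(\frac1\eta-\frac1{\eta_1}\Bigr)
  \le1+\frac{2\eta_1}{M\eta}
  \le1+2\nu\eta_1 .
\]
Apply Theorem~\ref{t:main} with $\rho=1+2\nu\eta_1$.
With $C_N'=C_N$ and $C_T'=C_T/\eta_1$, condition~\eqref{e:HIS} implies~\eqref{e:NT}.
\end{proof}

\begin{remark}
The constants in~\cite{HIS25} are computed under the normalization $\eta_1=1$.
With that normalization ours depend on $U$ and $\nu$ alone.
In particular, they do not depend on $\alpha$ or on a lower bound for the masses of the wells.
\end{remark}

\subsubsection*{Time complexity}
Following~\cite{HIS25}, we measure cost by the total simulated time $MNT$ and disregard the discretization of~\eqref{e:langevin}.
With $M\approx1/\eta$ linearly spaced inverse temperatures, Theorem~\ref{t:main} gives a cost of order $\eta^{-2}\delta^{-2}(1+\log(1/\delta))$.
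For comparison, the power of $1/\eta$ resulting from~\eqref{e:HIS} is $3+(1+\alpha)\hat\gamma_r>4$.
Theorem~\ref{t:main} also allows a constant ratio $\eta_k/\eta_{k+1}\le2$ with $M=1+\lceil\log_2(\eta_1/\eta)\rceil$, and then
\[
  MNT\le\frac{C}{\delta^2}\Bigl(1+\log\frac{\eta_1}{\eta}\Bigr)^2\Bigl(1+\log\frac1\delta\Bigr).
\]
These are statements about a fixed energy in a fixed dimension.
The constant $C_N$ that we obtain grows at least exponentially with $d$.
The dimension-free bounds that~\cite{HIS25} proves for an idealized local mixing model are a separate result, which we do not consider.

\section{Error estimates for ASMC (Theorem~\ref{t:main})}\label{s:proof}

\subsection{Notation and convention}

Adding a constant to $U$ does not affect the algorithm.
By a time change in~\eqref{e:langevin}, neither does replacing $(U,\eta_k,T)$ with $(U/\eta_1,\eta_k/\eta_1,\eta_1T)$.
So from now on $U$ satisfies Assumption~\ref{a:U}, and
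\[
  \min U=0,\qquad \eta_1=1,\qquad \eta_k\le\rho\,\eta_{k+1}\quad\text{for }1\le k<M.
\]

We write $\mu(f)=\int f\,d\mu$, $\norm{f}_\infty=\sup\abs{f}$, and $P_{\epsilon,t}f(x)=\E[f(Y_{\epsilon,t})\mid Y_{\epsilon,0}=x]$.
We abbreviate $\pi_k=\pi_{\eta_k}$ and $P_k=P_{\eta_k,T}$.
For $1\le k\le n\le M$, define the \emph{propagators} $Q_{k,n}$ by
\begin{equation}\label{e:Q}
  Q_{n,n}f=f,
  \qquad
  Q_{k,n}f=r_k\,P_{k+1}(Q_{k+1,n}f)\quad\text{for }k<n .
\end{equation}
These operators preserve positivity.
Since $r_k\pi_k=\pi_{k+1}$ and $\pi_{k+1}$ is invariant under $P_{k+1}$, they satisfy
\begin{equation}\label{e:mass}
  \pi_k(Q_{k,n}f)=\pi_n(f).
\end{equation}

\subsection{A uniform bound on the propagators}

We need two estimates.
The first shows that cooling lowers the density at every point whose energy exceeds a fixed multiple of the temperature.

\begin{lemma}\label{l:weights}
There exists $A=A(U)>0$ such that for all $0<\epsilon'<\epsilon\le1$ and $x\in\T^d$,
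\begin{equation}\label{e:weights}
  \frac{\pi_{\epsilon'}(x)}{\pi_\epsilon(x)}
  \le\exp\Bigl(\Bigl(\frac1{\epsilon'}-\frac1\epsilon\Bigr)\bigl(A\epsilon-U(x)\bigr)\Bigr).
\end{equation}
\end{lemma}

The second is a smoothing estimate, which is uniform in $\epsilon$ at all the remaining points.

\begin{lemma}\label{l:smoothing}
There exists $K=K(U)\ge1$ such that for all $\epsilon\in(0,1]$, $t\ge1$, $x\in\T^d$ and every test function $f$,
\begin{equation}\label{e:smoothing}
  \bigl(P_{\epsilon,t}f(x)\bigr)^2\le K e^{U(x)/\epsilon}\,\pi_\epsilon(f^2).
\end{equation}
\end{lemma}

Both are proved in Section~\ref{s:lemmas}.
Together they give the central estimate of the paper.

\begin{proposition}\label{p:stability}
Let $B=Ke^{3A\rho}$.
If $T\ge1$, then for every test function $f$,
\begin{equation}\label{e:stability}
  \norm{Q_{k,n}f}_\infty\le B\norm{f}_\infty
  \qquad\text{for all }1\le k\le n\le M .
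\end{equation}
\end{proposition}

\begin{proof}
Fix $n$ and put $g_k=Q_{k,n}1\ge0$.
By positivity it suffices to show $g_k\le B$, which we do by downward induction on $k$.
We have $g_n=1\le B$.
Suppose $g_{k+1}\le B$, and let $x\in\T^d$.

\smallskip\noindent\emph{Case I: $U(x)\ge A\eta_k$.}
Lemma~\ref{l:weights} gives $r_k(x)\le1$, so $g_k(x)\le P_{k+1}g_{k+1}(x)\le B$.

\smallskip\noindent\emph{Case II: $U(x)<A\eta_k$.}
Now $U(x)/\eta_{k+1}\le A\rho$.
Since $U\ge0$, Lemma~\ref{l:weights} gives $r_k(x)\le e^{A\rho}$.
By~\eqref{e:mass} we have $\pi_{k+1}(g_{k+1})=1$, and hence $\pi_{k+1}(g_{k+1}^2)\le B$.
Lemma~\ref{l:smoothing} now yields
\[
  g_k(x)^2=r_k(x)^2\bigl(P_{k+1}g_{k+1}(x)\bigr)^2
  \le e^{2A\rho}\cdot Ke^{A\rho}\cdot B=B^2. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

What remains is standard.
The initial points are forgotten at the first level, where the temperature is $1$.
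This is the only place where mixing is used.

\begin{lemma}\label{l:first}
There exists $\kappa=\kappa(U)>0$ such that for every test function $f$,
\begin{equation}\label{e:first}
  \norm{P_1f-\pi_1(f)}_\infty\le\theta\norm{f}_\infty,
  \qquad\text{where}\quad\theta=2e^{-\kappa(T-1)} .
\end{equation}
\end{lemma}

The sampling errors made at different levels are martingale increments, so their variances add.
This leads to the following bound.

\begin{lemma}\label{l:particles}
Suppose~\eqref{e:stability} and~\eqref{e:first} hold, and $N\ge4B^2M$.
Then for every test function $h$,
\begin{equation}\label{e:particles}
  \norm[\Big]{\frac1N\sum_{i=1}^Nh(x^i)-\pi_M(h)}_{L^2(\Prob)}
  \le4B\Bigl(\theta+\sqrt{\frac MN}\Bigr)\norm{h}_\osc .
\end{equation}
\end{lemma}

We defer these two proofs to Section~\ref{s:lemmas} as well, and conclude.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Take
\[
  C_N=100B^2
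  \qquad\text{and}\qquad
  C_T=1+\frac{\log(20B)}{\kappa}.
\]
Since $C_T\ge1/\kappa$, condition~\eqref{e:NT} gives $T\ge1+\kappa^{-1}\log(20B/\delta)$.
Thus $T\ge1$, so Proposition~\ref{p:stability} applies, and $\theta\le\delta/(10B)$.
Condition~\eqref{e:NT} also gives $\sqrt{M/N}\le\delta/(10B)$, and in particular $N\ge4B^2M$.
By Lemma~\ref{l:particles}, the left side of~\eqref{e:error} is at most $\frac45\delta\norm{h}_\osc$.
\end{proof}

\section{Proof of the lemmas}\label{s:lemmas}

\subsection{The importance weights (Lemma~\ref{l:weights})}

The nondegeneracy in Assumption~\ref{a:U} is used only to obtain constants $0<c_1\le c_2$, depending on $U$, such that
\begin{equation}\label{e:Z}
  c_1\epsilon^{d/2}\le Z_\epsilon\le c_2\epsilon^{d/2}
  \qquad\text{for }0<\epsilon\le2 .
\end{equation}
To see this, note that the global minimizers are isolated, and so form a finite set $S$.
By Taylor's theorem near $S$ and compactness away from $S$, there is $a>0$ with
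\[
  a\dist(x,S)^2\le U(x)\le a^{-1}\dist(x,S)^2
  \qquad\text{for all }x\in\T^d.
\]
The first inequality gives $Z_\epsilon\le\abs{S}\,\epsilon^{d/2}\int_{\R^d}e^{-a\abs{z}^2}dz$.
The second gives $U/\epsilon\le1/a$ on a ball of radius $\sqrt\epsilon/4$ about a point of $S$, and integrating over this ball proves the lower bound in~\eqref{e:Z}.

\begin{proof}[Proof of Lemma~\ref{l:weights}]
By Jensen's inequality and~\eqref{e:Z},
\[
  \exp\Bigl(\frac{\pi_\epsilon(U)}{2\epsilon}\Bigr)
  \le\pi_\epsilon\bigl(e^{U/(2\epsilon)}\bigr)
  =\frac{Z_{2\epsilon}}{Z_\epsilon}
  \le\frac{2^{d/2}c_2}{c_1}.
\]
Thus $\pi_\epsilon(U)\le A\epsilon$, where $A=2\log(2^{d/2}c_2/c_1)$.
Put $s=1/\epsilon'-1/\epsilon>0$.
Using Jensen's inequality once more,
\[
  \frac{Z_{\epsilon'}}{Z_\epsilon}=\pi_\epsilon(e^{-sU})\ge e^{-s\pi_\epsilon(U)}\ge e^{-sA\epsilon}.
\]
Therefore $\pi_{\epsilon'}/\pi_\epsilon=e^{-sU}Z_\epsilon/Z_{\epsilon'}\le e^{s(A\epsilon-U)}$.
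\end{proof}

\subsection{The Langevin step (Lemmas~\ref{l:smoothing} and~\ref{l:first})}

Both lemmas come from comparing~\eqref{e:langevin} with the Brownian motion $X_t=x+\sqrt{2\epsilon}\,W_t$ on $\T^d$.
Since $\nabla U$ is bounded and Lipschitz, Girsanov's theorem~\cite[Section~8.6]{Oks03} gives
\[
  P_{\epsilon,1}f(x)=\E\Bigl[f(X_1)\exp\Bigl(
    -\frac1{\sqrt{2\epsilon}}\int_0^1\nabla U(X_t)\cdot dW_t
    -\frac1{4\epsilon}\int_0^1\abs{\nabla U(X_t)}^2dt\Bigr)\Bigr].
\]
By It\^o's formula, $U(X_1)-U(x)=\sqrt{2\epsilon}\int_0^1\nabla U(X_t)\cdot dW_t+\epsilon\int_0^1\Delta U(X_t)\,dt$.
Eliminating the stochastic integral, we obtain
\begin{equation}\label{e:girsanov}
  P_{\epsilon,1}f(x)=\E\Bigl[f(X_1)\exp\Bigl(
    \frac{U(x)-U(X_1)}{2\epsilon}
    +\int_0^1\Bigl(\frac{\Delta U}2-\frac{\abs{\nabla U}^2}{4\epsilon}\Bigr)(X_t)\,dt\Bigr)\Bigr].
\end{equation}

We also need bounds on the density $q_\epsilon$ of $X_1$.
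Let $\varphi_\epsilon$ be the centered Gaussian density on $\R$ with variance $2\epsilon$.
The coordinates of $X_1-x$ are independent, and each has density $\sum_{m\in\Z}\varphi_\epsilon(u+m)$ at $u\in[-\frac12,\frac12]$.
The term $m=0$ lies between $\varphi_\epsilon(1/2)$ and $\epsilon^{-1/2}$.
Each other term is at most the integral of $\varphi_\epsilon$ over the unit interval extending from $u+m$ towards $u$, so those terms sum to at most $1$.
Hence
\begin{equation}\label{e:heat}
  \varphi_\epsilon(1/2)^d\le q_\epsilon\le2^d\epsilon^{-d/2}
  \qquad\text{for }0<\epsilon\le1 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:smoothing}]
The time integral in~\eqref{e:girsanov} is at most $\norm{\Delta U}_\infty/2$.
By the Cauchy--Schwarz inequality and~\eqref{e:heat},
\begin{align*}
  \bigl(P_{\epsilon,1}f(x)\bigr)^2
  &\le e^{\norm{\Delta U}_\infty}e^{U(x)/\epsilon}\,
     \E\bigl[f(X_1)^2e^{-U(X_1)/\epsilon}\bigr]\\
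  &\le e^{\norm{\Delta U}_\infty}e^{U(x)/\epsilon}\,
     2^d\epsilon^{-d/2}Z_\epsilon\,\pi_\epsilon(f^2).
\end{align*}
In view of~\eqref{e:Z}, this proves~\eqref{e:smoothing} for $t=1$ with $K=\max\{1,2^dc_2e^{\norm{\Delta U}_\infty}\}$.
For $t>1$, apply the case $t=1$ to $P_{\epsilon,t-1}f$, and note that
$\pi_\epsilon((P_{\epsilon,t-1}f)^2)\le\pi_\epsilon(P_{\epsilon,t-1}(f^2))=\pi_\epsilon(f^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:first}]
When $\epsilon=1$, the exponent in~\eqref{e:girsanov} is bounded below by a constant depending only on $U$.
Combined with~\eqref{e:heat}, this gives $\kappa\in(0,1)$ such that $P_{1,1}f\ge\kappa\int_{\T^d}f\,dy$ for all $f\ge0$.
Thus $f\mapsto P_{1,1}f-\kappa\int_{\T^d} f\,dy$ is $1-\kappa$ times a Markov operator, and so $\norm{P_{1,1}f}_\osc\le(1-\kappa)\norm{f}_\osc$ for all $f$.
Iterating,
\[
  \norm{P_1f}_\osc=\norm{P_{1,T}f}_\osc
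  \le(1-\kappa)^{\lfloor T\rfloor}\norm{f}_\osc
  \le2e^{-\kappa(T-1)}\norm{f}_\infty .
\]
This proves~\eqref{e:first}, because $\pi_1(f)=\pi_1(P_1f)$ lies between $\inf P_1f$ and $\sup P_1f$.
\end{proof}

\subsection{The Monte Carlo error (Lemma~\ref{l:particles})}

As in~\cite{DM00,Sch12a}, we multiply the empirical measure by a scalar that cancels the denominators in~\eqref{e:resample}.
This produces a martingale, and the scalar is removed at the end.

\begin{proof}[Proof of Lemma~\ref{l:particles}]
Let $\mathcal F_k$ be the $\sigma$-algebra generated by the points $x_j^i$ with $j\le k$, and let $\mathcal F_0$ be trivial.
Define
\[
  \mu_k=\frac1N\sum_{i=1}^N\delta_{x_k^i},
  \qquad
  w_1=1,
  \qquad
  w_{k+1}=w_k\,\mu_k(r_k),
\]
and
\[
  D=\max_{1\le n\le M}\;\sup_{\norm{f}_\infty\le1}\norm{w_n\mu_n(f)-\pi_n(f)}_{L^2(\Prob)} .
\]
Each $w_k$ is $\mathcal F_{k-1}$-measurable and bounded, so $D<\infty$.
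Taking $f=1$ shows that
\begin{equation}\label{e:w}
  \norm{w_k-1}_{L^2(\Prob)}\le D
  \qquad\text{for all }k .
\end{equation}

\smallskip\noindent\emph{Step 1: The martingale.}
Fix $n\le M$ and $f$ with $\norm{f}_\infty\le1$.
Put $m_k=w_k\mu_k(Q_{k,n}f)$ for $1\le k\le n$, and $m_0=\E m_1$.
For every $k\ge1$, the points $x_k^1,\dots,x_k^N$ are independent given $\mathcal F_{k-1}$.
For $k\ge2$ and any test function $\phi$, the definition of the algorithm gives
\[
  \E[\phi(x_k^i)\mid\mathcal F_{k-1}]
  =\frac{\mu_{k-1}(r_{k-1}P_k\phi)}{\mu_{k-1}(r_{k-1})} .
\]
Choosing $\phi=Q_{k,n}f$ and using~\eqref{e:Q}, we find $\E[m_k\mid\mathcal F_{k-1}]=m_{k-1}$.
Thus $m_0,\dots,m_n$ is a martingale.
Given $\mathcal F_{k-1}$, the variable $m_k$ is $w_k$ times an average of $N$ independent variables, each bounded by $B$ because of~\eqref{e:stability}.
Hence, using~\eqref{e:w},
\begin{equation}\label{e:increments}
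  \E\bigl[(m_k-m_{k-1})^2\bigr]\le\frac{B^2}N\,\E[w_k^2]\le\frac{B^2(1+D)^2}N
  \qquad\text{for }1\le k\le n.
\end{equation}

\smallskip\noindent\emph{Step 2: Estimating $D$.}
We have $m_0=\frac1N\sum_iP_1(Q_{1,n}f)(y_1^i)$, and $\pi_1(Q_{1,n}f)=\pi_n(f)$ by~\eqref{e:mass}.
So~\eqref{e:stability} and~\eqref{e:first} imply $\abs{m_0-\pi_n(f)}\le B\theta$.
Since $m_n=w_n\mu_n(f)$ and martingale increments are orthogonal, \eqref{e:increments} gives
\[
  \norm{w_n\mu_n(f)-\pi_n(f)}_{L^2(\Prob)}\le B\theta+B\sqrt{\frac MN}\,(1+D).
\]
Taking the supremum over $f$ and $n$, and using $B\sqrt{M/N}\le1/2$, we obtain
\begin{equation}\label{e:D}
  D\le2B\Bigl(\theta+\sqrt{\frac MN}\Bigr).
\end{equation}

\smallskip\noindent\emph{Step 3: Removing $w_M$.}
Let $\bar h=h-\pi_M(h)$, so that $\pi_M(\bar h)=0$ and $\norm{\bar h}_\infty\le\norm{h}_\osc$.
Then
\[
  \mu_M(h)-\pi_M(h)=w_M\mu_M(\bar h)+(1-w_M)\mu_M(\bar h).
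\]
Each term on the right has $L^2(\Prob)$ norm at most $D\norm{h}_\osc$, the first by the definition of $D$ and the second by~\eqref{e:w}.
Together with~\eqref{e:D}, this proves~\eqref{e:particles}.
\end{proof}

\end{document}
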